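\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\allowdisplaybreaks

\title{RVI Q-Learning without Balanced Updates:\\ An Exact Convergence Criterion and an $\epsilon$-Greedy Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study relative value iteration (RVI) Q-learning when state and action pairs are updated at unbalanced rates. This recursion underlies model-free methods for long-run average cost and long-run conditional value at risk (CVaR). For finite models normalized at a reference state that every policy reaches, we give an explicit index $\Gamma$ of the transition kernel. The method converges for all costs, initial tables, and schedules that update every pair infinitely often if and only if $\Gamma<1$. The criterion holds when the reference state has stationary probability at least $1/2$ under every policy. For polynomial step sizes with exponent in $(1/2,1)$, no smaller constant suffices, even along one trajectory of an ergodic chain. The occupancy threshold required by a recent CVaR method is therefore sharp. We also show that ordinary $\epsilon$-greedy exploration can defeat the method under step sizes covered by the classical theory. In a three state model with step size $2/(j+1)$ at the $j$th update of a pair, and for every sufficiently small constant $\epsilon$, with positive probability the iterates do not converge and the fraction of wrong decisions is at least $1-20\epsilon$ infinitely often.
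\end{abstract}

\noindent\textbf{Key words:} Reinforcement Learning, Average Cost, Long-Run CVaR, Asynchronous Stochastic Approximation, Markov Processes

\section{Introduction}\label{sec_intro}

Q-learning owes much of its usefulness to its indifference to the order of the updates. For discounted problems it converges whenever every state and action pair is updated infinitely often \citep{watkins1992,tsitsiklis1994}, so the learner may act greedily most of the time. For long-run criteria, the standard counterpart is the relative value iteration (RVI) Q-learning of \citet{abounadi2001}. It subtracts from each observed cost an estimate of the optimal average cost that is read from the table itself. This estimate feeds back negatively into every entry, and the order of the updates can then matter.

The classical theory excludes this effect through three balance conditions, which go back to \citet{borkar1998}. The step sizes must be of harmonic type, every pair must have a positive lower frequency, and the ratios of the step sizes accumulated by different pairs over late time windows must converge. Later extensions keep conditions of this kind \citep{wan2021,wan2024,yu2024,yu2026}, and the finite time bounds of \citet{kar2026} concern synchronous updates. The conditions hold for harmonic step sizes under a fixed exploring policy. The third is not automatic for an $\epsilon$-greedy learner, whose frequencies depend on its own table.

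\citet{wang2026} use the same recursion to learn the long-run CVaR criterion of \citet{xia2023}. They dispense with balance by assuming that the RVI operator is a weighted contraction. They also prove that this assumption holds exactly when the reference state has stationary probability greater than $1/2$ under every policy. This is a severe restriction, and their own machine replacement experiment violates it. Their work leaves open whether $1/2$ belongs to the proof or to the algorithm. More generally, one would like to know on which models the balance conditions can be dropped.

Some negative results are known. \citet{bertsekas1982} reports an example of Tsitsiklis in which asynchronous deterministic RVI fails; see also \citet{bertsekas1998}. \citet{antrobius2026} construct an unstable mean differential equation for differential temporal difference learning with step sizes indexed by calendar time, and observe divergence numerically. This answers a question of \citet{blaser2026}. \citet{chen2025} show that calendar time step sizes can drive unnormalized Q-learning to a wrong limit. These works do not characterize the safe models. To our knowledge, no failure has been proved for $\epsilon$-greedy RVI Q-learning with harmonic step sizes indexed by visit counts.

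The first difficulty in an exact characterization is that contraction is not the right property. The minimum over actions at the reference state lets one underestimated entry hold the average cost estimate down while another entry is pushed up. Several actions can relay this effect. We bound the oscillation of the estimate by a factor $\Gamma$ times itself, where $\Gamma$ accounts for the worst relay, and we construct a schedule that attains the bound. Comparing upper and lower limits in this way is in the spirit of small gain theorems for monotone systems \citep{angeli2003}. An exact criterion for asynchronous linear iterations is due to \citet{chazan1969}.

The second difficulty concerns $\epsilon$-greedy exploration. Near a solution with a strict action gap the greedy policy is constant, and harmonic step sizes balance themselves. A failure must therefore be a global oscillation that recreates its own imbalance. We find such a cycle in a three state model and solve its main stage in closed form. Table~\ref{tab} places these results beside the closest earlier work.

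\begin{table}[t]
\centering\small
\caption{Results on asynchronous relative learning.}\label{tab}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.8cm}>{\raggedright\arraybackslash}p{4cm}>{\raggedright\arraybackslash}p{4cm}>{\raggedright\arraybackslash}p{4cm}@{}}
\toprule
Study & Step sizes and schedule & Model & Conclusion\\
\midrule
\citet{abounadi2001,wan2024} & Harmonic type; balanced & Unichain; weakly communicating & Convergence to the solution set\\\addlinespace
\citet{wang2026} & Unbalanced; projected & Reference occupancy above $1/2$ & Tracking\\\addlinespace
\citet{antrobius2026} & Calendar time; fixed policy & A $25$ state example & Unstable mean equation\\\addlinespace
Theorem~\ref{th_exact} & Every admissible schedule & Reference state reached under every policy & Convergence if and only if $\Gamma<1$\\\addlinespace
Theorem~\ref{th_half} & Polynomial; one trajectory & Examples with occupancy close to $1/2$ & Unbounded almost surely\\\addlinespace
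Theorem~\ref{th_greedy} & $2/(j+1)$; $\epsilon$-greedy with small constant $\epsilon$ & A three state example & Failure with positive probability\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item When every policy reaches the reference state, we prove that $\Gamma<1$ is necessary and sufficient for convergence under all costs, initial tables, and admissible schedules. Sufficiency needs no projection and allows slowly varying costs. Necessity uses an adaptive schedule that need not follow a trajectory.
\item For polynomial step sizes with exponent in $(1/2,1)$, we prove that the occupancy threshold $1/2$ is sharp along a single trajectory. This holds both for RVI Q-learning and for the CVaR method of \citet{wang2026}.
\item We prove that RVI Q-learning with step sizes $2/(j+1)$ and small constant $\epsilon$-greedy exploration fails with positive probability on a three state model, from every initial table.
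\end{enumerate}

Section~\ref{sec_model} defines the index and the recursion. Section~\ref{sec_conv} states the results, Section~\ref{sec_examples} evaluates the index on two models, and Section~\ref{sec_conclude} concludes. All proofs are in the appendices.

\section{RVI Q-Learning with Unbalanced Updates}\label{sec_model}

This section first introduces the optimality equation and the index. It then describes the recursion and the schedules under study.

\subsection{Preliminaries}

Consider a Markov decision process with finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, and transition probabilities $p(\cdot\mid i)$, where $i=(s,a)$ denotes a feasible pair. Fix a reference state $r$. For a table $Q$, put $V_Q(s)=\min_aQ(s,a)$, and let $\|Q\|$ be its maximum norm. Given mean costs $c$, the normalized optimality equation is
\begin{equation}\label{eq_fixed}
Q(i)=c(i)+\sum_sp(s\mid i)V_Q(s)-V_Q(r).
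\end{equation}
If $Q$ solves it, then $V_Q(r)$ is the optimal average cost and greedy policies are optimal \citep{puterman1994}. With $q(i):=1-p(r\mid i)$, the right side equals $c(i)+\sum_{s\ne r}p(s\mid i)V_Q(s)-q(i)V_Q(r)$.

\begin{assumption}\label{A.reach}
Under every stationary deterministic policy, $r$ is reached from every state with probability one.
\end{assumption}

\begin{remark}
Assumption~\ref{A.reach} follows from the uniform minorization used by \citet{wang2026}. It gives each such policy $d$ a unique stationary distribution $\mu^d$. It is not used in Section~\ref{sec_greedy}.
\end{remark}

\begin{lemma}\label{lem_fixed}
Under Assumption~\ref{A.reach}, Equation~\eqref{eq_fixed} has a unique solution $Q(c)$, which is Lipschitz continuous in $c$.
\end{lemma}

For $s\ne r$, let $G(s)+1$ be the largest mean time to reach $r$ from $s$ over all policies. Equivalently,
\begin{equation}\label{eq_G}
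G(s)=\max_{a\in\mathcal A(s)}\Big\{q(s,a)+\sum_{s'\ne r}p(s'\mid s,a)G(s')\Big\}.
\end{equation}
For $a\in\mathcal A(r)$, define
\[
q_a:=q(r,a),\qquad R_a:=\sum_{s\ne r}p(s\mid r,a)G(s),\qquad \psi_a(D):=\frac{R_a+q_aD}{1+q_a}.
\]
If $T_r$ is the return time to $r$, then $R_a$ is the largest value of $\E[(T_r-2)^+]$ over policies that use $a$ at $r$. Label the actions at $r$ by $1,\dots,k$ so that $R_1\le\dots\le R_k$, and set
\begin{equation}\label{eq_Gamma}
D_0:=0,\qquad D_j:=\psi_j(D_{j-1}),\qquad \Gamma:=D_k .
\end{equation}
The index $\Gamma$ depends only on $p$ and $r$. Computing it takes one shortest path type linear program and one sort.

\begin{lemma}\label{lem_index}
Under Assumption~\ref{A.reach}, the following hold.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item Let $a_1,\dots,a_l\in\mathcal A(r)$ be distinct, $E_0=0$, and $E_j=\max\{E_{j-1},\psi_{a_j}(E_{j-1})\}$. Then $E_l\le\Gamma$. In particular, $R_a/(1+q_a)\le\Gamma$ for every $a$.
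\item If $R_a\le1$ for every $a$, then $\Gamma<1$. This is the case if $\mu^d(r)\ge1/2$ for every $d$.
\item If $r$ has one action, then $\Gamma<1$ if and only if, for every $d$, a stationary transition starts or ends at $r$ with probability greater than $1/2$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}

At iteration $n$, a pair $i_n$ is selected using the past and possibly additional randomization. Let $\mathscr F_n$ contain the past and $i_n$. The learner observes a cost $C_n$ and a state $s'_n$ whose conditional law given $\mathscr F_n$ is $p(\cdot\mid i_n)$. Starting from a deterministic table $Q_0$ and writing $V_n=V_{Q_n}$, it sets
\begin{equation}\label{eq_Q}
Q_{n+1}(i)=Q_n(i)+\beta_n(i)\big[C_n+V_n(s'_n)-V_n(r)-Q_n(i)\big].
\end{equation}
Here $\beta_n(i)=\beta(j)$ if iteration $n$ is the $j$th update of $i$, and $\beta_n(i)=0$ if $i\ne i_n$. The recursion runs along a \emph{single trajectory} if the state in $i_{n+1}$ is always $s'_n$.

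Put $n_0=0$, and let $n_{l+1}$ be the first $n$ such that $\sum_{n_l\le m<n}\beta_m(i)\ge1$ for all $i$. We call $[n_l,n_{l+1})$ the $l$th \emph{cycle}.

\begin{assumption}\label{A.steps}
$\beta(j)\in(0,1]$, $\sum_j\beta(j)=\infty$, and $\sum_j\beta(j)^2<\infty$.
\end{assumption}

\begin{assumption}\label{A.data}
The schedule and the costs satisfy the following conditions.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item The schedule is \emph{admissible}: every pair is selected infinitely often, almost surely (a.s.).
\item $\E[C_n\mid\mathscr F_n]=c_n(i_n)$ for an $\mathscr F_n$ measurable vector $c_n$, and the conditional variance of $C_n$ is bounded by a constant.
\item $\sup_n\|c_n\|<\infty$ and $\max_{n_l\le n\le n_{l+1}}\|c_n-c_{n_l}\|\to0$ a.s.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (c) is automatic for a fixed cost distribution. It allows the moving costs of Section~\ref{sec_cvar}. Nothing is assumed about relative update frequencies.
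\end{remark}

\section{Convergence Analysis}\label{sec_conv}

We first characterize the models on which the schedule is irrelevant. We then show that failure occurs along single trajectories, with and without feedback from the table to the actions. Finally, we apply the results to long-run CVaR.

\subsection{An Exact Criterion}

\begin{theorem}\label{th_exact}
Suppose Assumptions~\ref{A.reach} and~\ref{A.steps} hold.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item If $\Gamma<1$, then for every $Q_0$ and every schedule and cost sequence satisfying Assumption~\ref{A.data}, $\|Q_n-Q(c_n)\|\to0$ a.s.
\item If $\Gamma\ge1$, then there are fixed deterministic costs and an admissible schedule such that, from $Q_0=0$,
\[
\limsup_nV_n(r)-\liminf_nV_n(r)\ge1\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

The theorem includes the boundary case $\Gamma=1$. By Lemma~\ref{lem_index}(b), part (a) covers every model on which the contraction condition of \citet{wang2026} holds. Section~\ref{sec_examples} shows that it covers strictly more.

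\subsection{Sharpness of the Occupancy Threshold}

The schedule in Theorem~\ref{th_exact}(b) is chosen by an adversary with access to a simulator. The next result needs no adversary. The imbalance comes from the stationary distribution alone.

\begin{theorem}\label{th_half}
Let $\beta(j)=\beta_0(j+1)^{-\kappa}$ with $\beta_0\in(0,1)$ and $\kappa\in(1/2,1)$, and let $\theta<1/2$. There is an irreducible aperiodic model, with one action per state and $\mu(r)>\theta$, that has the following property. If the costs are independent standard normal variables, independent of the states, and \eqref{eq_Q} runs along a single trajectory, then $\sup_n\|Q_n\|=\infty$ a.s.\ for every $Q_0$.
\end{theorem}

For these step sizes, the condition ``$\mu^d(r)\ge\theta$ for all $d$'' therefore guarantees convergence if and only if $\theta\ge1/2$. The model makes rare excursions through a line of states. Rare excursions also drive the example of \citet{antrobius2026}.

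\subsection{Failure under $\epsilon$-Greedy Exploration}\label{sec_greedy}

Take states $\{0,1,2\}$ with $r=2$ and deterministic transitions. State $0$ has two actions: \emph{stay} leads to $0$, and \emph{leave} leads to $1$. State $1$ leads to $2$, and state $2$ leads to $0$. Costs are independent normal variables with variance one. Their mean is $3$ for leave and $0$ otherwise. Staying is optimal with average cost $0$, whereas always leaving has average cost $1$.

The trajectory starts at $0$. At each visit to $0$, the learner draws an action uniformly with probability $\epsilon$ and otherwise takes a greedy action.

\begin{theorem}\label{th_greedy}
Let $\beta(j)=2/(j+1)$. There is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and every $Q_0$, the following events occur together with positive probability.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $Q_n$ does not converge, and $\limsup_nV_n(r)\ge3/4$.
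\item For infinitely many $k$, at least $(1-20\epsilon)k$ of the first $k$ decisions at state $0$ are leave.
\end{enumerate}
\end{theorem}

The model is communicating and unichain, and state $0$ is recurrent under every policy. The step sizes are harmonic, and every pair has a positive lower frequency. Thus, only the third balance condition of \citet{abounadi2001} is missing. The theorem shows that this condition cannot be deleted and that $\epsilon$-greedy exploration does not supply it.

The mechanism has three stages. Suppose $V_n(r)$ has been averaged over a long period of leaving, so that it is close to $1$ and slow to change.
\begin{enumerate}[label=(\roman*),nosep]
\item The learner stays, and the entry for stay falls by an amount of order $\log(1/\epsilon)$.
\item Exploration eventually refreshes $V_n(r)$. The entry for stay then overshoots its correct value, and leave becomes greedy.
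\item Only exploration can now correct the overestimate. The learner leaves for so long that the initial situation is restored.
\end{enumerate}

\subsection{Application to Long-Run CVaR}\label{sec_cvar}

Fix a level $\phi\in(0,1)$. Algorithm 1 of \citet{wang2026} observes costs $Z_n$ along one trajectory of a slowly changing policy $d_n$. It updates a quantile estimate by $v_{n+1}=v_n+\alpha_n(\phi-\I\{Z_n\le v_n\})$. It then applies \eqref{eq_Q} with
\[
C_n=v_n+(Z_n-v_n)^+/(1-\phi)
\]
and projects the result onto $[-Q_{\max},Q_{\max}]$. Let $\tilde c(v)$ be the vector of means of this transformed cost at threshold $v$. The target is $Q^{d}:=Q(\tilde c(\operatorname{VaR}^d))$, where $\operatorname{VaR}^d$ is the $\phi$ quantile of the stationary cost.

We call Assumptions 1--4 and 5(c) of that paper the \emph{basic conditions}. They concern the cost distributions, the step sizes, and mixing, and they exclude the contraction and the projection radius. We use the following parts of them.
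\begin{itemize}[nosep]
\item Costs have finite variance, and Assumptions~\ref{A.reach}, \ref{A.steps}, and \ref{A.data}(a) hold.
\item Almost surely, the sum of $\alpha_m$ over intervals starting at $n$ in which a given pair accumulates a bounded total step size tends to zero uniformly as $n\to\infty$.
\item By their Lemma 3 and Theorem 1, $v_n$ is bounded and $v_n-\operatorname{VaR}^{d_n}\to0$ a.s. The proofs of these two results do not use the form of the table update.
\end{itemize}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item Under the basic conditions and $\Gamma<1$, the algorithm without projection satisfies $\|Q_n-Q^{d_n}\|\to0$ a.s.
\item Fix $\theta<1/2$ and polynomial step sizes as in Proposition 2 of \citet{wang2026}. There is a model with one policy $d$ that satisfies the basic conditions and $\mu^d(r)>\theta$, on which the algorithm fails. Without projection, $Q_n$ is a.s.\ unbounded. With any $Q_{\max}>\|Q^d\|$, it converges to $Q^d$ with probability zero.
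\end{enumerate}
\end{corollary}

\section{Illustrative Models}\label{sec_examples}

Consider two states $r$ and $s$. Each of the $k$ actions at $r$ leads to $s$. State $s$ returns to $r$ with probability $1-b$ and otherwise stays. Then $q_a=1$, $R_a=R:=b/(1-b)$, and
\[
\mu^d(r)=\frac1{2+R}\le\frac12,\qquad \Gamma=(1-2^{-k})R .
\]
The contraction condition never holds. Nevertheless, for $k=1$ the recursion converges under every admissible schedule when $b<2/3$, which allows any occupancy above $1/4$. For $k=2$ the condition is $b<4/7$. At $b=0.6$, adding a second action with the same transitions raises $\Gamma$ from $3/4$ to $9/8$ and destroys the guarantee.

In the machine replacement model of \citet{wang2026}, the reference state is the new machine. Under the policy that retains the machine whenever possible, the mean return time is about $7.45$, and $q_a=0.504$. Lemma~\ref{lem_index}(a) gives $\Gamma>3.9$. No convergence theorem that is uniform over costs and schedules can cover this kernel, although the method performs well in the reported runs.

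\section{Conclusions}\label{sec_conclude}

For a reference state that every policy reaches, the index $\Gamma$ decides whether RVI Q-learning is indifferent to the update schedule. The occupancy threshold $1/2$ is sharp along single trajectories with polynomial step sizes. With step sizes $2/(j+1)$, the method can also fail under constant $\epsilon$-greedy exploration.

Two limitations remain. A particular behavior policy may give convergence even when $\Gamma\ge1$. Also, our $\epsilon$-greedy cycle relies on an overshoot that disappears for $\beta(j)=1/j$, and we have not settled that step size.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Auxiliary Results}

The first lemma separates the noise from the recursion, using the rescaling idea of \citet{tsitsiklis1994}. Define
\begin{gather*}
M_n:=1+\max_{m\le n}\|Q_m\|,\qquad \xi_n:=C_n-c_n(i_n)+V_n(s_n')-\sum_sp(s\mid i_n)V_n(s),\\
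W_0:=0,\qquad W_{n+1}(i):=(1-\beta_n(i))W_n(i)+\beta_n(i)\xi_n .
\end{gather*}

\begin{lemma}\label{lem_noise}
Under Assumptions~\ref{A.steps} and~\ref{A.data}, $\|W_n\|/M_n\to0$ a.s.
\end{lemma}

\begin{proof}
Fix $i$. The martingale differences $\xi_n/M_n$ have bounded conditional variance, and $\sum_n\beta_n(i)^2\le\sum_j\beta(j)^2$. Hence $\Sigma_n:=\sum_{m<n}\beta_m(i)\xi_m/M_m$ converges a.s. We have
\[
\frac{W_n(i)}{M_n}=\sum_{m<n}a_{m,n}(\Sigma_{m+1}-\Sigma_m),\qquad a_{m,n}:=\frac{M_m}{M_n}\prod_{m<l<n}(1-\beta_l(i)).
\]
The weights lie in $[0,1]$, are nondecreasing in $m$, and tend to zero as $n\to\infty$ for fixed $m$. Summation by parts bounds the sum over $m\ge m_0$ by $2\sup_{m\ge m_0}|\Sigma_m-\Sigma_\infty|$. Let $n\to\infty$ and then $m_0\to\infty$.
\end{proof}

The second lemma concerns the deterministic recursion
\begin{equation}\label{eq_X}
\begin{aligned}
X_{n+1}(i)&=(1-\beta_n(i))X_n(i)+\beta_n(i)T_n(i),\\
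T_n(i)&=b_n(i)+\sum_{s\ne r}p(s\mid i)U_n(s)-q(i)g_n,
\end{aligned}
\end{equation}
where $U_n:=V_{X_n}$, $g_n:=U_n(r)$, and $\beta_n(i)\in[0,1]$. We call $T_n(i)$ the \emph{target} of entry $i$.

\begin{lemma}\label{lem_bound}
Under Assumption~\ref{A.reach} and $\Gamma<1$, there is a constant $K$, depending only on $p$, with the following property. If $\|X_0\|$, $\|b_n\|$, and $\|X_{n+1}-X_n\|$ are at most $E$ for $n<N$, then $\max_{n\le N}\|X_n\|\le KE$.
\end{lemma}

\begin{proof}
Let $g^*=\max_{n\le N}|g_n|$ and $H=G+1$. By \eqref{eq_G}, $H(s)\ge1+\sum_{s'\ne r}p(s'\mid s,a)H(s')$ for every $a$. Induction on $n$ gives
\[
|X_n(s,a)|\le G(s)g^*+H(s)E,\qquad s\ne r.
\]
Consequently, $|T_n(r,a)+q_ag_n|\le R_ag^*+K_1E$ for a constant $K_1\ge1$. By Lemma~\ref{lem_index}(a), this is at most $(1+q_a)\theta$, where $\theta:=\Gamma g^*+K_1E$.

If $g_n>\theta$, every target at $r$ is at most $\theta$ and every entry at $r$ exceeds $\theta$, so $g_{n+1}\le g_n$. If $g_n<-\theta$, every target at $r$ is at least $-\theta$ and every entry at $r$ is at least $g_n$, so $g_{n+1}\ge g_n$. One step changes $g_n$ by at most $E$. Therefore $g^*\le\theta+E$, that is, $g^*\le(K_1+1)E/(1-\Gamma)$. All targets, and hence all entries, are then bounded by a constant multiple of $E$.
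\end{proof}

The third lemma describes the mean dynamics of the model in Section~\ref{sec_greedy}. Write $x=Q(2)$, $y=Q(0,\text{stay})$, and $w=Q(0,\text{leave})$. Let $S$ and $L$ be the scaled numbers of stay and leave decisions, and put
\[
\rho:=L/S,\qquad \sigma:=2\log S,\qquad \tau:=2\log L,\qquad \delta:=\epsilon/(2-\epsilon).
\]
A \emph{mean path} is an absolutely continuous function $(x,y,w,S,L)$ of $t\ge0$, with $S,L>0$ and $S+L=e^t$, that satisfies almost everywhere
\begin{equation}\label{eq_mean}
\begin{gathered}
dy=(\min\{y,w\}-x-y)\,d\sigma,\qquad dx=(\min\{y,w\}-2x)\,d\tau,\qquad dw=(3-x-w)\,d\tau,\\
\delta\le\frac{dL}{dS}\le\frac1\delta,\qquad \frac{dL}{dS}=\delta\ \text{ if }y<w,\qquad \frac{dL}{dS}=\frac1\delta\ \text{ if }y>w .
\end{gathered}
\end{equation}
Define the compact set
\[
\mathcal K:=\Big\{(x,y,w,\rho):\ |x-1|\le\tfrac14,\ \ |y|\le1,\ \ |w-2|\le\tfrac14,\ \ \tfrac1{20\delta}\le\rho\le\tfrac2\delta\Big\}.
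\]

\begin{lemma}\label{lem_cycle}
For all sufficiently small $\delta$, every mean path that starts in $\mathcal K$ lies in the interior of $\mathcal K$ at some time $t\in[\log2,\,3\log(1/\delta)]$.
\end{lemma}

\begin{proof}
All asymptotic notation refers to $\delta\to0$ and is uniform over the initial point $(x_1,y_1,w_1,\rho_1)\in\mathcal K$.

\emph{Step 1: stay is greedy.} While $y<w$, the quantity $L-\delta S$ is constant and positive. Put $u:=\delta S/(L-\delta S)$. Then $S$ is proportional to $u$, $L$ is proportional to $1+u$, and $\rho=\delta(1+u)/u$. The initial value $u_1$ lies in $[\delta^2/2,21\delta^2]$. System~\eqref{eq_mean} becomes
\begin{equation}\label{eq_stage1}
u\,y'=-2x,\qquad (1+u)x'=2(y-2x),\qquad \big((1+u)^2w\big)'=2(1+u)(3-x),
\end{equation}
where primes denote derivatives in $u$. Direct substitution shows that the first two equations have the general solution
\[
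y=\ell(u)\hat y(u)-\frac{4B}{(1+u)^3},\qquad x=\ell(u)\hat x(u)+\frac{B(1-12u-u^2)}{2(1+u)^4},
\]
where
\[
\ell(u)=A+B\log u,\qquad \hat y(u)=\frac{u-1}{(1+u)^3},\qquad \hat x(u)=\frac{u(u-2)}{(1+u)^4}.
\]
The initial conditions give $B=2x_1+o(1)$ and $\ell(u_1)=-y_1-4B+o(1)$. Hence $B\in[1,3]$, and $A$ is positive and of exact order $\log(1/\delta)$.

For $u\in[u_1,1]$, we have $\ell(u)\ge\ell(u_1)$, so
\[
y\le\frac{(1-u)(y_1+4B+o(1))-4B}{(1+u)^3}\le1+o(1).
\]
In \eqref{eq_stage1}, $x$ moves toward $y/2$ and $w$ moves toward $3-x$. Therefore $x\le5/4$ and $w\ge7/4$, and $y<w$ on this interval.

On $[u_1,3]$ we have $x=A\hat x+O(1)$, because $\hat x(u)\log u$ is bounded there. On $[1,3]$ we also have $y=A\hat y+O(1)$. Integrating the last equation in \eqref{eq_stage1} gives, for $u\in[1,3]$,
\[
(1+u)^2(y-w)=A\,\Delta(1+u)+O(1),\qquad \Delta(v):=2\log v-4+\frac6v-\frac3{v^2}.
\]
The function $\Delta$ is increasing, since $\Delta'(v)=2(v^2-3v+3)/v^3$. Moreover,
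\[
\Delta(3)=2\log3-\tfrac73<0<4\log2-\tfrac{43}{16}=\Delta(4).
\]
Thus $y$ first meets $w$ at some $u_c\in(2,3)$. On $[2,3]$ we have $\hat y\ge1/32$ and $0\le\hat x\le3\hat y/8$. At the meeting point, therefore,
\begin{equation}\label{eq_meet}
y=w=2+m,\qquad |x-1|\le m/2,\qquad \rho=\rho_c\in[\delta,\tfrac32\delta),
\end{equation}
where $m$ is positive and of exact order $\log(1/\delta)$.

\emph{Step 2: leave is greedy.} Every mean path has $d\tau/d\sigma\ge\delta/\rho$, which exceeds $2/3$ near the meeting point. At that point $x+w-3>0$, and
\[
-x+\tfrac23(x+w-3)\ge m/2-1>0 .
\]
By \eqref{eq_mean} and continuity, $y-w$ is strictly increasing nearby, so the path enters the region $y>w$.

Reset $\sigma$ and $\tau$ to zero at the meeting point, and put $\zeta=(x-1,w-2)$. While $y\ge w$,
\[
\frac{d\zeta_1}{d\tau}=\zeta_2-2\zeta_1,\qquad \frac{d\zeta_2}{d\tau}=-\zeta_1-\zeta_2 .
\]
The Euclidean norm satisfies $d|\zeta|^2/d\tau\le-2|\zeta|^2$, and the box $|\zeta_1|\le m/2$, $|\zeta_2|\le m$ is invariant. Consequently,
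\begin{equation}\label{eq_w}
|\zeta|\le2me^{-\tau},\qquad w\le2+m-\tfrac m2(1-e^{-\tau}).
\end{equation}
While $y>w$, we have $d\sigma/d\tau=\delta\rho\le2\delta^2e^{\tau/2}$ and $dy/d\sigma=1-y+\zeta_2-\zeta_1$. Variation of constants and \eqref{eq_w} give
\begin{equation}\label{eq_y}
\big|y-1-(m+1)e^{-\sigma}\big|\le16m\delta^2\min\{1,\tau\}.
\end{equation}
For $0<\tau\le\tau_0:=2\log(1/\delta)$, we have $\sigma\le4\delta\min\{1,\tau\}$. Hence
\[
y\ge2+m-O(m\delta)\min\{1,\tau\},\qquad w\le2+m-\tfrac m4\min\{1,\tau\},
\]
so $y>w$ and $y>3$ up to $\tau_0$. After $\tau_0$ we have $|\zeta|=o(1)$, so $y>w$ persists until $y$ falls to $3$.

By \eqref{eq_y}, this happens at $\sigma=\log((m+1)/2)+o(1)$. By then $S$ has at least doubled since the meeting point. Since $dL=dS/\delta$ throughout this step, $\rho\ge1/(2\delta)$ at its end.

\emph{Step 3: return.} While $|\zeta|\le1/8$, we have $dy/d\sigma\le-x\le-7/8$. So $y$ falls from $3$ to $0$ while $\sigma$ increases by less than $4$. During this time $\rho\ge e^{-2}/(2\delta)>1/(20\delta)$.

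The bound on $\zeta$ does remain valid. Where $y\ge w$, the norm $|\zeta|$ does not increase. Where $y<w$, we have $d\tau/d\sigma=\delta/\rho=O(\delta^2)$, and the derivatives of $x$ and $w$ in $\tau$ are bounded. Thus $|\zeta|=o(1)$ throughout.

Also $\rho\le1/\delta$, because $\rho_c\le1/\delta$ and $dL\le dS/\delta$. When $y=0$, the path is therefore in the interior of $\mathcal K$.

It remains to bound the time. Initially $L\ge1/2$, and $L$ grows by a factor of at least $1/\delta$ in Step 2, so $e^t\ge2$. At the meeting point $L\le4$ and $S\le4/\delta$. Afterwards $S$ grows by a factor $O(\sqrt m)$, and $L\le S/\delta$. Hence $e^t=O(\sqrt m\,\delta^{-2})\le\delta^{-3}$.
\end{proof}

\section{Proofs for Section~\ref{sec_model}}

\begin{proof}[Proof of Lemma~\ref{lem_fixed}]
Replace $V_Q(r)$ by a number $g$. The equations for pairs outside $r$ then form the Bellman equation of a stochastic shortest path problem with terminal state $r$ and costs $c(i)-q(i)g$. Every policy reaches the terminal state, so this equation has a unique solution \citep[Section 2.2]{ndp}. Its value function $V^g$ is a minimum of finitely many functions that are affine in $(c,g)$ and nonincreasing in $g$.

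Equation~\eqref{eq_fixed} reduces to
\[
g=\min_a\Big\{c(r,a)+\sum_{s\ne r}p(s\mid r,a)V^g(s)-q_ag\Big\}.
\]
The right side is Lipschitz continuous in $(c,g)$ and nonincreasing in $g$. There is thus a unique root, and it is Lipschitz continuous in $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_index}]
(a) Delete the steps at which $E_j$ does not increase. Then $E_l$ is a composition of distinct maps $\psi_a$, evaluated at zero. These maps are nondecreasing, and
\[
\psi_b(\psi_a(D))-\psi_a(\psi_b(D))=\frac{R_b-R_a}{(1+q_a)(1+q_b)} .
\]
Applying them in order of increasing $R_a$ therefore does not decrease the value. For $D\le R_a$ we have $D\le\psi_a(D)\le R_a$. So inserting the missing maps in their sorted positions does not decrease it either. The result is $\Gamma$.

(b) If $q_j=0$, then $R_j=0$ and $D_j=0$. If $q_j>0$, then $R_j\le1$ and $D_{j-1}<1$ imply $D_j<1$. For the second claim, use $\E[(T_r-2)^+]\le\E[T_r]-1=1/\mu^d(r)-1$.

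(c) Under $d$, we have $\E[(T_r-2)^+]=1/\mu^d(r)-1-q_1$. Hence $\Gamma=R_1/(1+q_1)<1$ exactly when $\mu^d(r)(1+q_1)>1/2$ for all $d$. The left side equals $2\mu^d(r)-\mu^d(r)p(r\mid r,1)$, which is the stated probability.
\end{proof}

\section{Proofs for Section~\ref{sec_conv}}

\begin{proof}[Proof of Theorem~\ref{th_exact}(a)]
Fix a sample path on which Assumption~\ref{A.data} and Lemma~\ref{lem_noise} hold.

\emph{Step 1: boundedness.} The sequence $X_n:=Q_n-W_n$ satisfies \eqref{eq_X} with $\|b_n-c_n\|\le2\|W_n\|$. Also,
\[
\|X_{n+1}-X_n\|\le\beta_n(i_n)\big(\|c_n\|+3M_n+\|W_n\|\big),\qquad \beta_n(i_n)\to0 .
\]
For every $\eta>0$, there is thus a finite $C_\eta$ such that, for all $N$, the number $E=C_\eta+\eta M_N$ satisfies the hypothesis of Lemma~\ref{lem_bound} and bounds $\max_{n\le N}\|W_n\|$. That lemma gives $M_N\le1+(K+1)(C_\eta+\eta M_N)$. Taking $\eta$ small shows that $M_N$ is bounded. It follows that $W_n\to0$, $b_n-c_n\to0$, and $X_{n+1}-X_n\to0$.

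\emph{Step 2: localization.} By compactness and Lemma~\ref{lem_fixed}, it suffices to prove that $X_{N_j}\to Q(c)$ whenever $N_j\to\infty$ and $c_{N_j}\to c$. Let $I_J$ be the set of times $n$ that lie in a cycle $l\ge2J$ and satisfy $\|b_m-c\|\le1/J$ for all $m\in[n_{l-J},n]$.

These sets decrease in $J$. By Assumption~\ref{A.data}(c), each contains all but finitely many $N_j$. If $n\in I_{J+J'}$ lies in cycle $l$, then $[n_{l-J'},n]\subset I_J$.

Say that a property holds at \emph{late} times if it holds on some $I_J$. For a bounded sequence $z_n$, put
\[
\overline z:=\lim_J\sup_{n\in I_J}z_n,\qquad \underline z:=\lim_J\inf_{n\in I_J}z_n .
\]
If $T_n(i)\le\theta$ on $I_J$, then each step in $I_J$ multiplies $(X_n(i)-\theta)^+$ by at most $1-\beta_n(i)$. This excess is therefore $O(e^{-J'})$ on $I_{J+J'}$. The same holds for lower bounds, so
\begin{equation}\label{eq_compare}
\underline T(i)\le\underline X(i)\le\overline X(i)\le\overline T(i).
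\end{equation}

\emph{Step 3: oscillation outside $r$.} Let $\omega=\overline g-\underline g$ and $\omega(s)=\overline U(s)-\underline U(s)$. We have $\underline U(s)=\min_a\underline X(s,a)$, and $\overline U(s)\le\overline X(s,a)$ for every $a$. For an action $a$ attaining the minimum, \eqref{eq_compare} gives
\[
\omega(s)\le\overline X(s,a)-\underline X(s,a)\le q(s,a)\,\omega+\sum_{s'\ne r}p(s'\mid s,a)\,\omega(s').
\]
Iterating this inequality and using Assumption~\ref{A.reach} yields $\omega(s)\le G(s)\omega$ for $s\ne r$.

For $a\in\mathcal A(r)$, put $F_a^+=c(r,a)+\sum_{s\ne r}p(s\mid r,a)\overline U(s)$, and define $F_a^-$ in the same way with $\underline U$. Then $F_a^+-F_a^-\le R_a\omega$. Let $\ell_a:=F_a^-/(1+q_a)$. Since $g_n\le X_n(r,a)$, for every $\eta>0$ and at late times,
\[
X_{n+1}(r,a)-(\ell_a-\eta)\ge\big[1-(1+q_a)\beta_n(r,a)\big]\big[X_n(r,a)-(\ell_a-\eta)\big].
\]
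The first factor on the right is nonnegative at late times. The argument for \eqref{eq_compare} gives
\begin{equation}\label{eq_lower}
\underline X(r,a)\ge\ell_a .
\end{equation}

\emph{Step 4: oscillation at $r$.} Start with $\mathcal B=\emptyset$ and $E=0$. As long as some $a\in\mathcal A(r)\setminus\mathcal B$ satisfies $\overline g-\ell_a\le\omega\psi_a(E)$, add it to $\mathcal B$ and replace $E$ by $\max\{E,\psi_a(E)\}$. When this procedure stops, $E\le\Gamma$ by Lemma~\ref{lem_index}(a), and
\begin{equation}\label{eq_B}
\ell_a\ge\overline g-\omega E,\qquad a\in\mathcal B .
\end{equation}

We claim that $\mathcal B=\mathcal A(r)$. Suppose not. For $a\notin\mathcal B$, we have $(1+q_a)(\overline g-\ell_a)>\omega(R_a+q_aE)$ and $F_a^+\le(1+q_a)\ell_a+R_a\omega$. So there is $\eta>0$ such that
\[
F_a^+-q_a(\overline g-\omega E)\le\overline g-6\eta,\qquad a\notin\mathcal B .
\]
Let $z_n=\min_{a\notin\mathcal B}X_n(r,a)$. Consider a late time with $z_n\ge\overline g-2\eta$. By \eqref{eq_lower} and \eqref{eq_B}, $g_n\ge\overline g-\omega E-2\eta$. Every $a\notin\mathcal B$ then has
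\[
T_n(r,a)\le F_a^++\eta-q_ag_n\le\overline g-3\eta .
\]
Thus $z_n$ cannot increase while $z_n\ge\overline g-2\eta$, and it falls below that level within a bounded number of cycles. At late times a single step is smaller than $\eta$. Therefore $g_n\le z_n\le\overline g-\eta$ at all sufficiently late times, which contradicts the definition of $\overline g$.

The claim, \eqref{eq_lower}, and \eqref{eq_B} give $\underline g\ge\min_a\ell_a\ge\overline g-\Gamma\omega$. Hence $\omega\le\Gamma\omega$, and $\omega=0$. By Step 3, $\overline U=\underline U$. By \eqref{eq_compare}, $\overline X=\underline X$, and this common table solves \eqref{eq_fixed}. It equals $Q(c)$, so $X_{N_j}\to Q(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_exact}(b)]
Adding one constant to all costs and to $Q_0$ adds that constant to every iterate. We may therefore start from $Q_0\equiv3$.

Let $j_0$ be the first index with $R_{j_0}>0$, and put $\ell_j=2-D_j$. Then $\ell_{j_0-1}=2$, all $\ell_j\le2$, and $\ell_k\le1$. Give zero cost to all pairs outside $r$, and set
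\[
c(r,j)=4\quad(j<j_0),\qquad c(r,j)=R_j+2+q_j\ell_{j-1}\quad(j\ge j_0).
\]
By \eqref{eq_Gamma}, $c(r,j)-2R_j=(1+q_j)\ell_j$ for $j\ge j_0$. For the current table, write
\[
Y_j=Q(r,j),\qquad g=\min_jY_j,\qquad F_j=c(r,j)+\sum_{s\ne r}p(s\mid r,j)V_Q(s).
\]

The schedule consists of two kinds of runs. An \emph{outer run} updates the pairs outside $r$ cyclically, for at least one round. It leaves $g$ fixed and is Q-learning for a stochastic shortest path problem in which every policy terminates. If continued forever, it converges a.s.\ to the solution of that problem \citep{tsitsiklis1994}. The limiting value function is $-gG$ if $g\ge0$ and is nonnegative if $g<0$. Accordingly, $F_j$ tends to $c(r,j)-gR_j$ in the first case and to at least $c(r,j)$ in the second.

A \emph{$j$ run} updates only $(r,j)$, at least once. Let $z=\min_{l\ne j}Y_l$, with $z=\infty$ if $k=1$. This run is a Robbins--Monro recursion with drift $F_j-q_j\min\{Y_j,z\}-Y_j$ and noise variance $O(1+Y_j^2)$. The drift is Lipschitz continuous with slope at most $-1$. If continued forever, $Y_j$ converges a.s.\ to the unique root $y_j^*$ of
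\[
y=F_j-q_j\min\{y,z\}.
\]
Each run below stops at a strict inequality that holds in its limit, so it ends a.s.

\emph{Descent.} Suppose all $Y_j>2$. Perform an outer run until $F_j<(1+q_j)\ell_j$ for all $j\ge j_0$. Then consider $j=j_0,\dots,k$ in turn. If $g<\ell_j$, do nothing. Otherwise $z\ge\ell_j$, so $y_j^*=F_j/(1+q_j)<\ell_j$, and we perform a $j$ run until $Y_j<\ell_j$. Entries that have not yet been considered exceed $2$. Hence, at the end,
\begin{equation}\label{eq_low}
\min_{j_0\le l\le j}Y_l<\ell_j\quad\text{for all }j\ge j_0 .
\end{equation}
In particular, $g<1$.

\emph{Ascent.} Perform an outer run until $F_j>3$ for $j<j_0$ and $F_j>2+q_j\ell_{j-1}$ for $j\ge j_0$. This is possible because $g<1$. Next perform a $j$ run until $Y_j>2$, first for each $j<j_0$ and then for $j=k,k-1,\dots,j_0$. We check that $y_j^*>2$ in each case.
\begin{itemize}[nosep]
\item For $j<j_0$, we have $z<1$, so $y_j^*\ge F_j-q_jz>2$.
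\item For $j>j_0$, \eqref{eq_low} gives $z<\ell_{j-1}$, so $y_j^*\ge F_j-q_jz>2$.
\item For $j=j_0$, the inequality $y_j^*\le2$ would give $y_j^*\ge F_j-2q_j>2$, which is impossible.
\end{itemize}

All $Y_j$ now exceed $2$ again, and every pair has been updated. Repeating the two phases gives an admissible schedule along which $g<1$ and $g>2$ both occur infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_half}]
\emph{Step 1: an unstable matrix.} Choose $m>1$ with $1/(1+m)>\theta$. For small $a>0$, put $K=\lceil a^{-(1+\kappa)/2}\rceil$, and take states $r,1,\dots,K,h$. State $r$ moves to $1$ with probability $a$ and otherwise stays. The chain then moves deterministically through $1,\dots,K$ to $h$. State $h$ moves to $r$ with probability $a/m$ and otherwise stays.

This chain is irreducible and aperiodic, with $\mu(j)=a\mu(r)$ and $\mu(h)=m\mu(r)$. As $a\to0$, we have $aK\to0$, so $\mu(r)=1/(1+aK+m)\to1/(1+m)$.

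Let $P$ be the transition matrix and $e_s$ the unit vectors. Define
\[
\Lambda=\operatorname{diag}\big((\mu(s)/\mu(r))^{1-\kappa}\big),\qquad A=\Lambda(P-I-\mathbf 1e_r^\top),\qquad \lambda=a^{1-\kappa}.
\]
With $x_r=1$ and $x_{K+1}:=x_h$, the equation $Ax=zx$ reads
\[
ax_h=-\frac{m-a}{1+zm^\kappa/a},\qquad x_j=\frac{x_{j+1}-1}{1+z/\lambda},\qquad z=a(x_1-1)-1 .
\]
A number $z$ with positive real part is therefore an eigenvalue if
\[
1+z+a+a\sum_{j=1}^K(1+z/\lambda)^{-j}+\frac{(m-a)(1+z/\lambda)^{-K}}{1+zm^\kappa/a}=0 .
\]
Substitute $z=\zeta\lambda/K$. Since $aK\to0$ and $\lambda/(aK)=a^{-\kappa}/K\to0$, the left side converges to $1+me^{-\zeta}$, locally uniformly on $\operatorname{Re}\zeta>0$. The limit vanishes at $\log m+\pi\sqrt{-1}$. By Hurwitz's theorem, we can fix $a$ so that $\mu(r)>\theta$ and $A$ has an eigenvalue with positive real part.

\emph{Step 2: unbounded products.} Let $s_n$ be the trajectory. Recursion~\eqref{eq_Q} is linear:
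\[
Q_{n+1}=(I+B_n)Q_n+\beta_n(s_n)C_ne_{s_n},\qquad B_n:=\beta_n(s_n)e_{s_n}(e_{s_{n+1}}-e_r-e_{s_n})^\top .
\]
Put $t_n=\beta_0(\mu(r)n)^{1-\kappa}/(1-\kappa)$. For any $\kappa'\in(1/2,\kappa)$, the number of visits to $s$ by time $n$ is a.s.\ $\mu(s)n+O(n^{\kappa'})$. Hence $\sum_{l<n}\beta_l(s)-\Lambda_{ss}t_n$ converges. The martingale $\sum_{l<n}\beta_l(s)(e_{s_{l+1}}^\top-P(s,\cdot))$ is bounded in $L^2$ and also converges. Thus
\begin{equation}\label{eq_avg}
\sum_{l<n}B_l-t_nA\quad\text{converges a.s.}
\end{equation}

Split time into the blocks $\{n:j\le t_n<j+1\}$. The sum of $\|B_n\|$ over a block is bounded. The partial products $\Pi_n$ of the matrices $I+B_n$ within a block are therefore bounded and of bounded variation. Summation by parts and \eqref{eq_avg} give
\[
\Pi_n=I+\sum_l(t_{l+1}-t_l)A\Pi_l+o(1),
\]
where $l$ runs over the earlier times in the block and the error is uniform in the block. By Gronwall's inequality, the product over the $j$th block tends to $e^A$.

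Decompose $x=x_++x_-$ along the invariant subspaces of $e^A$ for eigenvalues of modulus greater than one and at most one. In adapted norms, there are constants $\lambda_+>\lambda_->1$ with $|e^Ax_+|\ge\lambda_+|x_+|$ and $|e^Ax_-|\le\lambda_-|x_-|$. Every matrix close enough to $e^A$ preserves the cone $|x_+|\ge|x_-|$ and multiplies $|x_+|$ on this cone by at least $\lambda_-$. Consequently, a.s., the products of $I+B_l$ starting from any sufficiently large time are unbounded.

\emph{Step 3: the noise excites the unstable directions.} Let $\mathcal W_n$ be the subspace of vectors whose images under the products starting at time $n$ are bounded. It is proper for large $n$, and $x\in\mathcal W_n$ if and only if $(I+B_n)x\in\mathcal W_{n+1}$.

Call $n$ \emph{sensitive} if $e_{s_n}\notin\mathcal W_{n+1}$. If $n$ is not sensitive, then $\mathcal W_n=\mathcal W_{n+1}$, since $B_nx$ is a multiple of $e_{s_n}$. If only finitely many times were sensitive, $\mathcal W_n$ would eventually be constant and would contain every $e_s$. This is impossible, so there are infinitely many sensitive times.

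These times depend only on the trajectory. Condition on the trajectory, choose a sensitive $n$, and condition on all costs except $C_n$. If two values of $C_n$ both produced bounded iterates, subtraction would give $e_{s_n}\in\mathcal W_{n+1}$. At most one value does so, and it has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_greedy}]
Choose $\epsilon_0<1/40$ so that Lemma~\ref{lem_cycle} applies, and fix $\epsilon\le\epsilon_0$. We observe the process just before each decision at state $0$. After $k$ decisions, let $S_k$ and $L_k$ be the numbers of stay and leave decisions, and put $\rho_k=L_k/S_k$. States $1$ and $2$ have then each been updated $L_k$ times. We say that the process is in $\mathcal K$ if its current $(x,y,w,\rho)$ is. Let $\pi_k\in\{\epsilon/2,1-\epsilon/2\}$ be the conditional probability that decision $k$ is leave.

\emph{Step 1: small noise forces returns.} Call a realization \emph{$\eta$-good after $k_0$} if the following hold.
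\begin{enumerate}[label=(\roman*),nosep]
\item $|Q(1)|\le\eta$ after $k_0$ decisions.
\item For each pair, all partial sums of step size times centered cost, over its subsequent updates, are at most $\eta$ in absolute value.
\item $|L_k-L_{k_0}-\sum_{k_0<l\le k}\pi_l|\le\eta k$ for all $k>k_0$.
\end{enumerate}
The sampled target of $Q(1)$ is its cost plus $x-x$, which is pure noise. Thus (i), (ii), and summation by parts give $|Q(1)|\le3\eta$ at all later times.

We claim that there are $\eta>0$ and $k_*$ with the following property. If a realization is $\eta$-good after some $k_0\ge k_*$ and is in $\mathcal K$ after $k\ge k_0$ decisions, then it is in $\mathcal K$ again at a later time. The proof is a compactness argument of the type used by \citet{benaim2005}.

If the claim fails, there are realizations with $\eta\to0$ that are in $\mathcal K$ after $k\to\infty$ decisions and never return. Consider decisions $l\in[k,\lceil k\delta^{-3}\rceil]$. Interpolate the table and $(S_l/k,L_l/k)$ as functions of $t=\log(l/k)$.

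Since $\rho_k$ lies in a fixed compact subset of $(0,\infty)$, both counts are at least a constant multiple of $k$. There are $O(k)$ updates in this window, each with step size $O(1/k)$. By (ii) and Gronwall's inequality, the tables are uniformly bounded. Up to errors $O(\eta+1/k)$, the interpolations are uniformly Lipschitz continuous. A subsequence therefore converges uniformly on $[0,3\log(1/\delta)]$.

In the limit $Q(1)=0$ and the cost noise vanishes. The sums of $2/(j+1)$ converge to the increments of $\sigma=2\log S$ and $\tau=2\log L$. The limit thus satisfies the first line of \eqref{eq_mean}. By (iii), the limiting proportion of leave decisions on every interval lies in $[\epsilon/2,1-\epsilon/2]$. On a compact interval where the limit has $y<w$, stay is greedy throughout for all late members of the subsequence, so this proportion is $\epsilon/2$. Where $y>w$, it is $1-\epsilon/2$. This gives the second line of \eqref{eq_mean}.

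The limit is therefore a mean path starting in $\mathcal K$. By Lemma~\ref{lem_cycle}, it reaches the interior of $\mathcal K$ at a positive time in the window. So do the approximating realizations, which is a contradiction.

\emph{Step 2: positive probability.} Fix $\eta$ as in the claim. Choose large integers $S^\circ$ and $L^\circ$ with $L^\circ/S^\circ\in(1/(20\delta),2/\delta)$, and put $k_0=S^\circ+L^\circ\ge k_*$. Consider the event that the first $S^\circ$ decisions are stay and the next $L^\circ$ are leave. Given the costs, this event has probability at least $(\epsilon/2)^{k_0}$.

On this event, the resulting table is a continuous function of the costs. This function is onto, because the last cost observed at each pair sets that entry freely. Normal costs have full support. Hence, with positive probability, the process is in $\mathcal K$ after $k_0$ decisions and satisfies (i).

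Given this history, Kolmogorov's inequality bounds the probability that (ii) fails by $O(\eta^{-2}/\min\{S^\circ,L^\circ\})$. Azuma's inequality bounds the probability that (iii) fails by $\sum_{k>k_0}2e^{-\eta^2k/2}$. Both bounds are below $1/4$ for large $S^\circ$ and $L^\circ$. By Step 1, the process visits $\mathcal K$ infinitely often with positive probability.

\emph{Step 3: conclusions.} At each visit to $\mathcal K$,
\[
V_n(r)=x\ge\frac34,\qquad w-y\ge\frac34,\qquad \frac{L_k}k\ge\frac1{1+20\delta}\ge1-20\epsilon .
\]
If $Q_n$ converged on such a path, stay would eventually always be greedy. The martingale law of large numbers would then give $L_k/k\to\epsilon/2$, apart from a null set. This contradicts the last inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Take $c_n=\tilde c(v_n)$. The positive part is Lipschitz continuous, so $\tilde c$ is Lipschitz continuous and $C_n$ has bounded conditional variance. The vectors $c_n$ are a.s.\ bounded because $v_n$ is.

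The pair that completes a cycle accumulates a total step size of at most $2$ during that cycle. By the basic conditions, the sum of $\alpha_n$ over a cycle tends to zero. Since $|v_{n+1}-v_n|\le\alpha_n$, Assumption~\ref{A.data}(c) holds. Theorem~\ref{th_exact}(a), Lemma~\ref{lem_fixed}, and $v_n-\operatorname{VaR}^{d_n}\to0$ give the result.

(b) Use the model of Theorem~\ref{th_half} with independent standard normal costs $Z_n$. It is irreducible and aperiodic, and it satisfies the basic conditions by Proposition 2 of \citet{wang2026}. The matrices $B_n$ and the sensitive times are unchanged.

Condition on the trajectory. The sequence $v_n$ is a.s.\ bounded, and $v_n$ depends only on earlier costs. By the conditional Borel--Cantelli lemma, $Z_n>v_n$ at infinitely many sensitive times.

Fix a sensitive $n$ and all costs except $Z_n$. Varying $Z_n$ in $(v_n,\infty)$ changes $C_n$ injectively. It leaves the whole sequence $(v_l)$ and all other $C_l$ unchanged. At most one such value gives bounded iterates. A countable union over $n$ shows that the unprojected iterates are a.s.\ unbounded.

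The same argument applies to the unprojected recursion restarted at any fixed time from the current projected table. If the projected iterates converged to the interior point $Q^d$, the projection would be inactive from some time on. One of these countably many restarted recursions would then be bounded, which has probability zero.
\end{proof}

\end{document}
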